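# One Bet Suffices: A Short Proof of the Peer-Prediction Solution to the Verifier's Dilemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Chen and Zhou showed that peer prediction can make costly verification profitable while making lazy and false reports unprofitable, even when cheating is arbitrarily rare. Their theorem concerns verification games with flags in which the belief matrix is invertible and a non-cheating proof is never observed as a cheat. We prove it in a few lines by writing down one bet that a verifier wins in expectation exactly when she is honest. Costs and incentive margins affect only the size of the stake, so the tolerated cheating rate depends on neither. Under the same assumptions, we also give short proofs of their payment bound and of their guarantees against malicious peers and inaccurate priors. The payment bound loses its explicit dependence on the number of flags, and the tolerated error in the prior doubles.

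## 1. Introduction

A blockchain relies on its participants to check one another's work. When checking is expensive and almost every submission is valid, a verifier does better by approving without looking. This is the *Verifier's Dilemma* (Luu et al., 2015). A common response is to plant random *flags* in the submissions, so that the outcome of a check cannot be guessed. Without a trusted party, however, a report about a flag can only be compared with other reports.

*Peer prediction* (Miller et al., 2005) is designed for such comparisons. Zhao, Chen and Zhou (2024), hereafter ZCZ, combine it with flags to obtain three guarantees for a verifier whose peers are honest:

- **Individual rationality (IR):** verifying and reporting truthfully has nonnegative expected utility after every observation.
- **Unique incentive compatibility (UniIC):** truthful reporting is optimal, and a false report has negative expected utility.
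- **No free lunch (NFL):** reporting without verifying has nonpositive expected utility.

Their main theorem provides all three, with any prescribed margin $\delta$, if the belief matrix $B$ is invertible and a non-cheating proof is never observed as a cheat. The three guarantees persist for all sufficiently small cheating rates. The result is titled "Main Theorem" in one version of their paper and "Basic Theorem" (Theorem 2) in another. We follow the numbering of the latter.

### 1.1 Our Contribution

ZCZ first design a matrix of expected rewards from the costs and the margin. They then calibrate its off-diagonal penalty against the lazy strategies, solve for the payments, and use up the margin to absorb changes in the prior.

We observe that only *signs* matter. If a bet has positive mean for an honest verifier and negative mean for everyone else, then it keeps these signs under nearby priors, and a large multiple of it satisfies every constraint at once. Subtracting a constant from the entries of $B^{-1}$ gives such a bet.

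| Result | Argument of ZCZ | Argument here |
|---|---|---|
| Main theorem | Cost-dependent target matrix and calibrated penalty | One explicit bet, rescaled at the end |
| Payment bound | Two auxiliary linear programs, a norm inequality and four matrix-norm estimates | One use of Cauchy–Schwarz |
| Inaccurate priors | Derivatives of the posterior, bounded along a path of priors | One bounded function with mean zero |

*Table 1. Comparison of the proofs.*

Under the assumptions of ZCZ, recalled in Section 3, we obtain the following.

1. We prove the main theorem with one cheating threshold $\epsilon_0$ for all costs and all $\delta\ge0$. The full margin is retained up to that threshold (Section 4).
2. We bound the payments by $\sqrt2\,\|B^{-1}\|_2(c_{\max}+2\delta)/(1-p)$, where $c_{\max}$ is the largest cost and $p$ is the largest probability of an observation. This implies their bound (Section 5).
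3. We control malicious peers and inaccurate priors by a single inequality (Section 6).

The original existence proof is not long, and ours shares with it the use of $B^{-1}$, total expectation and continuity. What we remove there is the design and calibration of the target matrix. The larger savings are in the two quantitative results. None of our proofs invokes a result of ZCZ.

## 2. Background and Related Work

Separating types by bets on correlated information, and then scaling up the bets, is the method of Crémer and McLean (1988), whom ZCZ also credit. Lopomo et al. (2018) show that such a separation survives small perturbations of beliefs. Our proof follows this tradition. The particular feature of verification games is the lazy verifier, whose belief is an average of the informed beliefs.

In peer prediction, Miller et al. (2005) scale proper scoring rules to induce effort. Jurca and Faltings (2006) compute payments by linear programming, and Witkowski et al. (2013) use negative payments to encourage effort.

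We read the entries of $B^{-1}$ as unbiased estimators. This viewpoint comes from learning with noisy labels (Natarajan et al., 2013) and surrogate scoring rules (Liu et al., 2018). Those works estimate a score against the ground truth. Here we estimate whether a verifier's report equals her own observation.

## 3. Modeling of the Verification Game

**Types and observations.** Let $S_*=\{0,F_1,\dots,F_m\}$ consist of the honest type and the flags. Let $S=S_*\cup\{1\}$, where $1$ means cheating, and put $k=|S|=m+2$. A proof has a type $\theta\in S$ drawn from a prior $\pi$. Given $\theta$, the verifiers' observations are independent with common law $O_{\theta x}=P(X=x\mid\theta)$, $x\in S$.

The *principal prior* $\pi^0$ gives cheating probability zero. A prior with cheating rate $\epsilon$ moves mass $\epsilon$ from $S_*$ to $1$ in an arbitrary way, so its total variation distance from $\pi^0$ is $\mathrm{TV}(\pi,\pi^0)=\epsilon$. Write
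$$p_x=P_{\pi^0}(X=x),\qquad p=\max_{x\in S}p_x .$$

As in ZCZ, flags are present and every non-cheating observation occurs: $m\ge1$ and $p_x>0$ for $x\in S_*$. In particular, $p<1$. We say that there are *no false alarms* if $O_{\theta1}=0$ for every $\theta\ne1$.

**Beliefs.** A verifier either observes some $x\in S$ at cost $c(x)\in[0,c_{\max}]$, or stays lazy. We denote the second case by $x=\bot$ and set $c(\bot)=0$ and $O_{\theta\bot}=1$. Her belief about an honest peer's report $Z$ is
$$P_\pi(Z=z\mid x)=\frac{\sum_\theta\pi_\theta O_{\theta x}O_{\theta z}}{\sum_\theta\pi_\theta O_{\theta x}}.\tag{1}$$

If the observation $1$ has probability zero, the corresponding belief is defined to be $O_{1z}$, as in ZCZ. With no false alarms, the belief at $x=1$ is therefore $O_{1z}$ under every prior. The *principal belief matrix* is $B_{xz}=P_{\pi^0}(Z=z\mid x)$ for $x,z\in S$.

**Incentives.** A scoring rule pays $T(y,z)$ to a verifier who reports $y$ when her peer reports $z$.

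**Definition 1 (Incentive Alignment).** The rule $T$ is *$\delta$-IA under $\pi$* if, for all $x\in S\cup\{\bot\}$ and $y\in S$,
$$\mathbb E_\pi[T(y,Z)\mid x]-c(x)\ \begin{cases}\ge\delta,&y=x,\\ \le-\delta,&y\ne x.\end{cases}$$

For $\pi=\pi^0$ these are exactly the constraints of the program $LP_0$ of ZCZ. Randomized strategies yield averages of these utilities and need no separate treatment.

## 4. Theoretical Guarantee: One Bet for All Costs

Suppose the system could see a verifier's own observation. It could then charge an entry fee and award a prize whenever her report matched that observation. An honest verifier would always win, a liar would never win, and a lazy verifier would guess correctly with probability at most $p$.

The peer's report simulates this audit, because $(B^{-1})_{Zy}$ is an unbiased estimate of the indicator of $X=y$. We therefore define
$$G(y,z)=\frac{(B^{-1})_{zy}-p}{1-p}.\tag{2}$$

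**Theorem 1 (Main Theorem).** *In the model of Section 3, suppose that $B$ is invertible and there are no false alarms. There is an $\epsilon_0>0$, depending only on $\pi^0$ and $O$, with the following property. For all costs $c$, all $\delta\ge0$ and every positive $M\ge c_{\max}+\delta$, the rule*
$$T=M\,(4G-2)$$
*is $\delta$-IA, IR, UniIC and NFL under every prior $\pi$ with $\mathrm{TV}(\pi,\pi^0)\le\epsilon_0$.*

The proof is in Appendix A.1. Taking $\pi=\pi^0$ gives the feasibility of $LP_0$. Taking priors with cheating rate $\epsilon\le\epsilon_0$ gives the second assertion of ZCZ's theorem.

**Remark.** ZCZ state the no-false-alarm hypothesis in words, next to a formula that interchanges type and observation. Theorem 1 covers either reading, because invertibility already excludes false alarms. Indeed, each row of $B$ with $p_x>0$ is a mixture of the laws $O_{\theta\cdot}$ with $\pi^0_\theta>0$, and there are at most $k-1$ of these laws. Independence of the rows forces $p_1=0$ and $\pi^0_\theta>0$ throughout $S_*$. Hence $O_{\theta1}=0$ on $S_*$.

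**Example.** In the Proof-of-Learning benchmark of ZCZ, with types ordered $(0,F_1,F_2,1)$, the observation probabilities are $(\frac34,\frac18,\frac18,0)$, and
$$B=\begin{pmatrix}\frac56&\frac1{12}&\frac1{12}&0\\[2pt] \frac12&\frac12&0&0\\[2pt] \frac12&0&\frac12&0\\[2pt] \frac12&\frac18&\frac18&\frac14\end{pmatrix},\qquad G=\begin{pmatrix}3&-9&-9&-9\\-4&6&-2&-6\\-4&-2&6&-6\\-3&-3&-3&13\end{pmatrix}.$$
The mean of $G$ is $1$ for every truthful report and $-3$ for every false one. For the four lazy reports it is $0,-\frac52,-\frac52,-3$.

## 5. Compactness via the Spread of the Bet

Penalties are deducted from a deposit, so their size matters. ZCZ call a rule *$(\delta,K)$-compact* if it is $\delta$-IA under $\pi^0$ and its entries lie in $[-K,K]$. We work with the *spread*
$$\operatorname{sp}(T)=\max_{y,z,z'}|T(y,z)-T(y,z')|,$$
which ignores the constants subtracted in the construction. To avoid overpaying for cheap observations, we let the stake depend on the report.

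**Theorem 2 (Payment Bound).** *Under the assumptions of Theorem 1, let $D=\sqrt2\,\|B^{-1}\|_2/(1-p)$. Then $\operatorname{sp}(G)\le D$. For every $\delta\ge0$, the rule*
$$T^*(y,z)=(c(y)+2\delta)\,G(y,z)-\delta$$
*is $\delta$-IA under $\pi^0$, where it gives an honest verifier utility exactly $\delta$ after each observation. Moreover,*
$$\max_{y,z}|T^*(y,z)|\le\operatorname{sp}(T^*)\le D\,(c_{\max}+2\delta).\tag{3}$$

The proof is in Appendix A.2. With $p_y$ in place of $p$ in (2), $T^*$ would be a closed form for the rule that ZCZ assemble from two auxiliary programs. The improvement lies in the estimate.

**Comparison with the earlier bound.** Theorem 4 of ZCZ gives the bound $\|B^{-1}\|_2(c_{\max}g_1+\delta g_2)$, where
$$g_1=\frac{\sqrt{(1+(k-2)p)(2-p)}}{1-p},\qquad g_2=\frac{\sqrt{(k+(k-2)p)(2+k(1-p))}}{1-p}.$$
Since $k\ge3$, the two radicands are at least $(1+p)(2-p)\ge2$ and $(3+p)(5-3p)\ge8$, respectively. Therefore
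$$D\le\|B^{-1}\|_2\,g_1,\qquad 2D\le\|B^{-1}\|_2\,g_2.\tag{4}$$
Thus Theorem 2 implies their Theorem 4, including its assertion that the honest constraints hold with equality.

**Cost of robustness.** For $0\le\eta<1/(2D)$, choose
$$\delta=\frac{\eta Dc_{\max}}{1-2\eta D}.$$
Then $\delta=\eta K$, where $K=D(c_{\max}+2\delta)$, and the expected payment exceeds the expected cost by exactly $\delta$. By (4), this implies their Theorem 6.

## 6. Robustness to Malicious Peers and Inaccurate Priors

With $n\ge2$ verifiers reporting $Z_1,\dots,Z_n$, we follow ZCZ and pay verifier $i$ the average
$$\frac1{n-1}\sum_{j\ne i}T(Z_i,Z_j).$$

**Theorem 3 (Robustness).** *Assume there are no false alarms. Let $T$ be any rule, and let $\hat\pi$ be a prior with $q=\min_{x\in S_*}P_{\hat\pi}(X=x)>0$. Suppose the true prior $\pi$ satisfies $\mathrm{TV}(\pi,\hat\pi)\le\epsilon<q$. Suppose also that at most $\eta(n-1)$ peers of a verifier report arbitrarily and the rest are honest.*

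*Then, for all $x\in S\cup\{\bot\}$ and $y\in S$, her expected reward for reporting $y$ given $x$ differs from $\mathbb E_{\hat\pi}[T(y,Z)\mid x]$ by at most*
$$\Delta=\operatorname{sp}(T)\,(\eta+\epsilon/q).$$
*In particular, if $T$ is $\delta$-IA under $\hat\pi$ and $\Delta\le\delta$, her incentives are aligned with margin $\delta-\Delta$.*

The proof is in Appendix A.3. A $(\delta,K)$-compact rule has spread at most $2K$, so we recover three results of ZCZ:

- The case $\eta=\epsilon=0$ extends incentive alignment to $n$ verifiers (their Theorem 3).
- With an accurate prior, a fraction $\delta/(2K)$ of malicious peers is tolerated (their Lemma 1, by the same averaging argument).
- With honest peers, a prior error of $\delta q/(2K)$ is tolerated. Their Theorem 8 allows at most $\delta q/(4K)$.

Applying Theorem 3 to $G$ with $\hat\pi=\pi^0$ also makes Theorem 1 explicit: one may take $\epsilon_0=\min_{x\in S_*}p_x/(4D)$.

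## 7. Discussion

When the belief matrix is invertible, one bet separates honest verification from every alternative. The signs of its means give feasibility, and its spread controls both payments and robustness. The scope of this argument has two limits.

1. The closed form need not minimize payments. In the example of Section 4, with ZCZ's costs $(\frac13,2,2,2)$ and $\delta=0.2$, the largest entry of $T^*$ is $31$, whereas their linear program attains $7.4$.
2. We have not revisited collusion within a coalition. Their result on that question (Theorem 5) takes a compact rule as input, so it applies to $T^*$ with the bound (3).

## Appendix A. Deferred Proofs

### A.1 Proof of Theorem 1

The identity $BB^{-1}=I$ says that, under $\pi^0$, the mean of $(B^{-1})_{Zy}$ given an observation $x$ is $\mathbf 1\{x=y\}$. Its unconditional mean is therefore $p_y\le p$. Hence, for all $x\in S\cup\{\bot\}$ and $y\in S$,
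$$\mathbb E_{\pi^0}[G(y,Z)\mid x]\ \begin{cases}=1,&y=x,\\ \le0,&y\ne x.\end{cases}\tag{5}$$

These finitely many means are continuous in the prior at $\pi^0$: for $x\ne1$ the denominator in (1) is positive, and for $x=1$ the belief is constant. Choose $\epsilon_0>0$ so that each mean moves by at most $\frac14$ when $\mathrm{TV}(\pi,\pi^0)\le\epsilon_0$.

Under any such prior, $T=M(4G-2)$ has mean at least $M$ when $y=x$ and at most $-M$ otherwise. After costs, honesty yields at least $M-c_{\max}\ge\delta$. Every false or lazy report yields at most $-M$, which is negative and at most $-\delta$. This gives $\delta$-IA, IR, UniIC and NFL. $\square$

### A.2 Proof of Theorem 2

By (5), the mean of $T^*(y,Z)$ given $x$ is $c(y)+\delta$ when $y=x$ and at most $-\delta$ otherwise. This proves the incentive claims.

It also shows that each row of $T^*$ has both a nonnegative and a nonpositive weighted average. Zero therefore lies between the smallest and largest entries of the row, and $|T^*(y,z)|\le\operatorname{sp}(T^*)$.

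Finally, with $e_z$ denoting the standard basis vectors, Cauchy–Schwarz gives
$$|G(y,z)-G(y,z')|=\frac{|(e_z-e_{z'})^{\top}B^{-1}e_y|}{1-p}\le D.$$
Hence $\operatorname{sp}(T^*)\le D(c_{\max}+2\delta)$. $\square$

### A.3 Proof of Theorem 3

Replacing one peer's report by the honest report she would have made changes the realized reward by at most $\operatorname{sp}(T)/(n-1)$. The deviating peers thus account for at most $\eta\operatorname{sp}(T)$. With all peers honest, the expected reward is
$$r=\mathbb E_\pi[T(y,Z)\mid x],$$
which is well defined because $\epsilon<q$. It remains to compare $r$ with $\hat r=\mathbb E_{\hat\pi}[T(y,Z)\mid x]$.

For $x=1$ they are equal. For $x\ne1$, let $a$ and $b$ be the smallest and largest entries of row $y$ of $T$, and define
$$\varphi(\theta)=O_{\theta x}\Big(\sum_zO_{\theta z}T(y,z)-r\Big).$$
The interval $[a-r,b-r]$ contains both zero and the expression in parentheses, so it contains every value of $\varphi$. By (1),
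$$\mathbb E_\pi\varphi=0,\qquad \mathbb E_{\hat\pi}\varphi=(\hat r-r)\sum_\theta\hat\pi_\theta O_{\theta x},$$
and the last sum is at least $q$.

The means of a function under two laws differ by at most the length of its range times their total variation distance. Therefore
$$q\,|\hat r-r|\le(b-a)\,\epsilon\le\operatorname{sp}(T)\,\epsilon.$$
Adding the two errors gives $\Delta$. $\square$
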